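# The Price of Converting Analysis Guarantees into Synthesis Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherence-based guarantees of Aubel *et al.* for $\ell_1$-analysis recovery and separation impose a synthesis condition on $A\Psi^\dagger$. We ask whether every analysis guarantee arises in this way once $\Psi^\dagger$ is replaced by the best dual frame. With $m$ measurements and $n$ analysis coefficients, we show that a stable analysis guarantee of order $k$ always yields a stable synthesis guarantee of order $km/(n\log(en/m))$ for some dual. For $m\lesssim n$ and $k\lesssim m/\log(en/m)$, this order is optimal up to the logarithm, and the logarithm too is necessary when $km\ge n^{1+\gamma}$. In particular, for $m\le\sqrt n$, analysis can recover all signals with order $m/\log n$ nonzero coefficients, while synthesis with any dual fails on a signal with only three. Guarantees based on the D-RIP, in contrast, convert essentially without loss.

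## I. Introduction

A signal $x\in\mathbb K^d$, where $\mathbb K=\mathbb R$ or $\mathbb C$, is to be recovered from $y\in\mathbb K^m$ with $\|y-Ax\|_2\le\varepsilon$. The matrix $A\in\mathbb K^{m\times d}$ has rank $m$, and $\Psi x$ is approximately sparse for a given $\Psi\in\mathbb K^{n\times d}$ of rank $d$. A *dual* of $\Psi$ is a matrix $D$ with $D\Psi=I_d$. Every dual synthesizes $x$ from the same coefficients $\Psi x$, so two programs compete:

- The analysis program is
$$(\mathrm P^*)\qquad \text{minimize }\|\Psi\tilde x\|_1\quad\text{subject to }\|y-A\tilde x\|_2\le\varepsilon .$$
- The synthesis program with the dual $D$ is
$$(\mathrm P_D)\qquad \text{minimize }\|\tilde f\|_1\quad\text{subject to }\|y-AD\tilde f\|_2\le\varepsilon .$$

Taking $\Psi=\operatorname{diag}(\Psi_1,\Psi_2)$ and $A=[A_1\ A_2]$ gives the separation problem of Aubel, Studer, Pope, and Bölcskei [1]. For $A_1=A_2$ and block-diagonal $D$, the two programs are their (PA) and (PS).

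The condition for $(\mathrm P^*)$ in [1, Cor. 2] is the classical coherence condition for $(\mathrm P_D)$ with $D=\Psi^\dagger$. This works because the coefficient vectors feasible for $(\mathrm P^*)$ form a subset of those feasible for $(\mathrm P_D)$, which is true for every dual. It is therefore natural to ask for a converse. *If $(\mathrm P^*)$ has a recovery guarantee, does $(\mathrm P_D)$ have one for some dual $D$, and at what sparsity level?* The answer determines how much can ever be proved about $(\mathrm P^*)$ by imposing coherence, restricted isometry, or null space conditions on a matrix $AD$.

We are not aware of earlier work on this question. An analysis prior can be rewritten as a synthesis prior, but possibly with exponentially many atoms [2], whereas a dual has $n$. In the opposite direction, synthesis is equivalent to analysis with a signal-dependent dual [4]. The D-RIP of [3] does not guarantee the success of synthesis with the frame itself [5, Th. 3.10]. The null space property is weaker than the restricted isometry property (RIP), even after row operations [6]. It survives random compression of the rows, at a cost that depends on a robustness constant of the matrix [7]. None of these results optimizes over duals with $A$ and $\Psi$ fixed.

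*Contributions:* We show that conversion is always possible at the price of a factor $(n/m)\log(en/m)$ in sparsity, also for separation problems. Our main result is that this price cannot be avoided. It must be paid even for exact recovery of the signal from noiseless data, and all but the logarithm must be paid even if the atoms may be rescaled. We also show that the D-RIP implies the ordinary RIP of $AD$ for a suitable dual.

*Notation:* We write $[x]_i$ for the entries of $x$, and $\sigma_s(x)$ for the $\ell_1$-error of its best $s$-sparse approximation. The spectral and Frobenius norms of $M$ are $\|M\|$ and $\|M\|_F$. Its smallest and largest column norms are $\omega_{\min}(M)$ and $\omega_{\max}(M)$. The frame $\Psi$ is Parseval if $\Psi^H\Psi=I_d$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and
$$L=\log(en/m).$$

## II. Recovery Guarantees

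We measure the quality of a guarantee by the following version of the robust width property [8], [9].

**Definition 1 (Stability).** Let $k,\tau>0$. The pair $(A,\Psi)$ is *$(k,\tau)$-stable* if
$$\|\Psi x\|_2\le \frac{\|\Psi x\|_1}{\sqrt k}+\tau\|Ax\|_2\qquad\text{for all }x. \tag{1}$$
A matrix $M\in\mathbb K^{m\times n}$ is $(k,\tau)$-stable if $(M,I_n)$ is.

Stability is equivalent to the usual recovery guarantee. If $x^*$ solves $(\mathrm P^*)$ and $h=\Psi(x^*-x)$, the cone and tube constraints [1, Lemmas 3 and 4] give $\|h\|_1\le2\sqrt s\|h\|_2+2\sigma_s(\Psi x)$ and $\|A(x^*-x)\|_2\le2\varepsilon$. Hence (1) implies
$$\|\Psi(x^*-x)\|_2\le4\tau\varepsilon+\frac{4\sigma_s(\Psi x)}{\sqrt k}\qquad\text{for }s\le k/16. \tag{2}$$
Conversely, (2) with $y=0$ and $\varepsilon=\|Ax\|_2$ gives $(k/16,4\tau)$-stability.

If $AD$ is $(k,\tau)$-stable for some dual $D$, then so is $(A,\Psi)$. Moreover, expanding $\|Mh\|_2^2$ shows that a matrix $M$ with coherence $\hat\mu$ in the sense of [1] is $(1+1/\hat\mu,\,1/\omega_{\min}(M))$-stable. Up to constants, these two remarks give [1, Cor. 2]. Our first result goes the other way.

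**Theorem 1.** *Let $(A,\Psi)$ be $(k,\tau)$-stable with $1\le k\le n$. Then $\Psi$ has a dual $D$ for which $AD$ is $(k',4\tau)$-stable, where*
$$k'=c\,\frac{km}{nL}.$$

**Corollary 2.** *Suppose in addition that $\Psi=\operatorname{diag}(\Psi_1,\Psi_2)$ and $A=[A_1\ A_2]$, where $A_1$ and $A_2$ have rank $m$. Then $D$ can be taken to be $\operatorname{diag}(D_1,D_2)$ with $D_i\Psi_i=I$. For $x=(x_1,x_2)$ and $k_1+k_2\le k'/16$, every solution $f^*$ of $(\mathrm P_D)$ satisfies*
$$\|f^*-\Psi x\|_2\le16\tau\varepsilon+\frac4{\sqrt{k'}}\big(\sigma_{k_1}(\Psi_1x_1)+\sigma_{k_2}(\Psi_2x_2)\big).$$

For pure separation, where $A_1=A_2=I_m$, frames of redundancy at most $R$ therefore lose a factor $O(R\log(eR))$, independently of the dimension.

The following converse is our main result.

**Theorem 3.** *Let $n$ be a multiple of $3$, let $m\le cn$, and let $1\le k\le cm/L$. There are a real Parseval frame $\Psi\in\mathbb R^{n\times d}$ with $d\ge0.999n$ and a real matrix $A$ of rank $m$ with $\|A\|\le2\sqrt{d/m}$ such that $(A,\Psi)$ is $(k,6)$-stable and the following hold for every real or complex dual $D$, with $y=Ax$ and $\varepsilon=0$.*

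*(i) There is a signal $x$ such that no solution $f^*$ of $(\mathrm P_D)$ satisfies $Df^*=x$, although the number of nonzero entries of $\Psi x$ is at most*
$$3+C\min\Big\{\frac{km}{n},\ \min_{l=1,2,\dots}\Big(\frac{l^2km}{nL}+n^{2/l}\log^2n\Big)\Big\}. \tag{3}$$

*(ii) Replace the objective of $(\mathrm P_D)$ by $\sum_j\nu_j|[\tilde f]_j|$ with arbitrary weights $\nu_j>0$. Then there is a signal $x$ such that $\Psi x$ has at most $3+Ckm/n$ nonzero entries and is not a minimizer.*

If $km\ge n^{1+\gamma}$ for some $\gamma>0$, the choice $l=\lceil3/\gamma\rceil$ bounds (3) by $C_\gamma km/(nL)$. Theorem 1 is then optimal up to a constant depending only on $\gamma$.

For instance, let $k$ be of order $m/L$, which is the largest order possible for $\Psi=I_n$ [10, Ch. 10]. For $m=n^\alpha$ with $1/2<\alpha<1$, analysis succeeds at sparsity of order $m/\log n$, while the best dual reaches exactly the order $m^2/(n\log^2n)$. For $m\le\sqrt n$ and large $n$, every dual fails on a signal with three nonzero coefficients.

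This loss does not occur under the D-RIP.

**Theorem 4.** *Let $\Psi$ be Parseval, let $0\le\delta<1$ and $0<\eta<1$, and suppose that*
$$\big|\|A\Psi^Hh\|_2^2-\|\Psi^Hh\|_2^2\big|\le\delta\|\Psi^Hh\|_2^2$$
*for all $s$-sparse $h$. If $m\ge C\eta^{-2}s\log(en/s)$, then there is a dual $D$ for which $AD$ has the RIP of order $s$ with constant $\delta+2\eta$.*

It was remarked in [1] that the coherence guarantee does not appear to follow from the D-RIP results. Under the stated condition on $m$, Theorem 4 shows that both are synthesis guarantees, for different duals. The case $A=I_d$ shows that every Parseval frame, however coherent, has a dual with the RIP of order $cd/\log(en/d)$.

The proofs are given in the Appendix. We note what they leave open. For $km=n^{1+o(1)}$, a factor of at most $O(L)$ remains between Theorems 1 and 3. The bounds are worst-case over $d$, and we do not know whether the factor $R\log(eR)$ is needed for pure separation. Finally, Theorem 3 concerns duals of $\Psi$ and not arbitrary dictionaries.

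## III. An Example

We describe the pair in Theorem 3. Let $p=n/3$ and $r=\lfloor p/1000\rfloor$, and for $u,v,z\in\mathbb R^p$ set
$$J(u,v,z)=(2u+v+z,\ u+2v+z,\ u+v+2z).$$
The matrix $J$ is symmetric with eigenvalues $1$ and $4$. It satisfies $\|Jw\|_\infty\le4\|w\|_\infty$ and $\|J^{-1}w\|_1\le\frac54\|w\|_1$.

Let $\Gamma_1,\Gamma_2\in\mathbb R^{p\times r}$ and $\sqrt m\,G\in\mathbb R^{m\times p}$ have independent standard Gaussian entries, and let $t$ be of order $\sqrt{k/p}$. The columns of $\Psi$ are an orthonormal basis of
$$\mathcal F=\{J(u,v,z):\ t\,\Gamma_1^Tv+\Gamma_2^Tz=0\},$$
so that $d=n-r$. We define
$$Ax=Gu\qquad\text{when }\Psi x=J(u,v,z).$$

The vector $u$ is unconstrained. Thus every $q$-sparse $u$ gives a signal with $3q$ nonzero coefficients, and $A$ takes ordinary Gaussian measurements of it. The part $(v,z)$ is invisible to $A$, but it is too spread out to disturb $(\mathrm P^*)$.

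Informally, synthesis fails for the following reason. A certificate of optimality for $J(u,0,0)$ must reproduce the signs of $u$ in the $v$-block, where the factor $t$ limits its energy to $O(k)$. Certificates for $(\mathrm P_D)$ lie in the $m$-dimensional row space of $AD$. In such a space, reproducing $q$ random signs costs energy of order $qn/m$. The additional logarithm arises because the certificates must also be bounded entrywise.

## Appendix: Proofs

We first prove the positive results, since their main lemma is also used for Theorem 3. Standard facts on nets, Gaussian matrices, and VC dimension can be found in [14].

### A. Proofs of Theorem 1, Corollary 2, and Theorem 4

#### 1) Prerequisites

It suffices to construct $M\in\mathbb K^{m\times n}$ with $M\Psi=A$. Indeed, with $Q=I_n-\Psi\Psi^\dagger$, the matrix
$$D=\Psi^\dagger+A^\dagger MQ \tag{4}$$
satisfies $D\Psi=I_d$ and $AD=M\Psi\Psi^\dagger+MQ=M$.

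The next lemma folds additional rows into $m$ given ones. Part (a) is the usual net argument. Part (b) follows from it by Maurey's sampling method, as in the transfer principle of [11].

**Lemma 5 (Folding).** *Let $m\le n$, let $B$ be obtained by stacking $B_1\in\mathbb K^{m\times n}$ on $B_2\in\mathbb K^{n'\times n}$, and let $M=B_1+GB_2$. Here $G$ has independent centered Gaussian entries of variance $1/m$, circular if $\mathbb K=\mathbb C$. Each of the following holds with probability at least $3/4$.*

*(a) If $0<\eta<1$ and $m\ge C\eta^{-2}s\log(en/s)$, then $\big|\|Mh\|_2^2-\|Bh\|_2^2\big|\le\eta\|Bh\|_2^2$ for all $s$-sparse $h$.*

*(b) For all $h$,*
$$\|Bh\|_2\le\sqrt2\,\|Mh\|_2+C\,\omega_{\max}(B)\sqrt{L/m}\,\|h\|_1 .$$

*Proof.* (a) Fix $h$ with $\|Bh\|_2=1$, and let $a=B_1h$ and $b=\|B_2h\|_2$. Then $\|Mh\|_2^2-1$ has the law of
$$2b\operatorname{Re}\langle a,g\rangle+b^2(\|g\|_2^2-1),$$
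where $g$ is a column of $G$. Its modulus exceeds $\eta/2$ with probability at most $4e^{-c\eta^2m}$.

Since $M=[I_m\ G]B$, the difference $\|Mh\|_2^2-\|Bh\|_2^2$ is a Hermitian form in $Bh$. For each of the $\binom ns$ supports $S$, it therefore suffices to control it on a $1/4$-net of the unit sphere of $B\,\mathbb K^S$. Such a net has at most $81^s$ points, and a union bound gives (a).

(b) Let $s=\lfloor c_1m/L\rfloor$, with $c_1$ so small that (a) applies with $\eta=1/2$ whenever $s\ge1$. If $s<2$, the claim follows from $\|Bh\|_2\le\omega_{\max}(B)\|h\|_1$.

Otherwise, on the event in (a), the form $\Sigma=M^HM-\frac12B^HB$ is nonnegative on $s$-sparse vectors, and its diagonal entries are at most $\omega_{\max}^2(B)$. Given $h\ne0$, draw $i$ with probability $|[h]_i|/\|h\|_1$ and form the vector with the single nonzero entry $\|h\|_1[h]_i/|[h]_i|$ in position $i$. The mean $\bar h$ of $s$ independent such vectors is $s$-sparse, so
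$$0\le\mathbb E\,\bar h^H\Sigma\bar h\le\Big(1-\frac1s\Big)h^H\Sigma h+\frac{\omega_{\max}^2(B)\|h\|_1^2}{s}.$$
Hence $\|Bh\|_2^2\le2\|Mh\|_2^2+2\omega_{\max}^2(B)\|h\|_1^2/(s-1)$, which gives (b). ∎

#### 2) Extending stability to all coefficient vectors

Let $\beta=\sqrt{n/k}\ge1$, and write the singular value decomposition
$$A'=\tau A\Psi^\dagger=\sum_{i=1}^m\lambda_ia_ib_i^H .$$
Here $\lambda_i>0$, and the $b_i$ lie in the range of $\Psi$. The matrix $K=\sum_i\min\{1,\beta/\lambda_i\}a_ia_i^H$ is an invertible contraction. Let $B$ be obtained by stacking $B_1=KA'$ on $B_2=\beta Q$.

Given $h\in\mathbb K^n$, let $h_1$ be its orthogonal projection onto
$$\{f\in\operatorname{range}\Psi:\ f\perp b_i\text{ whenever }\lambda_i>\beta\},$$
and let $h_2=h-h_1$. Then
$$\|Bh\|_2^2=\|A'h_1\|_2^2+\beta^2\|h_2\|_2^2,$$
and in particular $\|B\|\le\beta$. Applying (1) to $h_1$ and using $\|h_1\|_1\le\|h\|_1+\sqrt n\|h_2\|_2$, we get
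$$\|h\|_2\le\frac{\|h\|_1}{\sqrt k}+\|A'h_1\|_2+2\beta\|h_2\|_2\le\frac{\|h\|_1}{\sqrt k}+\sqrt5\,\|Bh\|_2. \tag{5}$$

#### 3) Recovery guarantees

Choose $G$ as in Lemma 5(b), and set $M=\tau^{-1}K^{-1}(B_1+GB_2)$. Then $M\Psi=A$ and $\|(B_1+GB_2)h\|_2\le\tau\|Mh\|_2$. With (5), this yields
$$\|h\|_2\le\frac{1+C\sqrt{nL/m}}{\sqrt k}\,\|h\|_1+\sqrt{10}\,\tau\|Mh\|_2 .$$
Since $nL/m\ge1$, Theorem 1 follows.

For Corollary 2, partition $M=[M_1\ M_2]$. Then $M_i\Psi_i=A_i$, so (4) can be applied to each block. The error bound is (2) for the pair $(M,I_n)$ and the vector $\Psi x$.

For Theorem 4, take $B_1=A\Psi^H$ and $B_2=Q$. The identity $\|\Psi^Hh\|_2^2+\|Qh\|_2^2=\|h\|_2^2$, a familiar device in D-RIP proofs [12], shows that $B$ has the RIP of order $s$ with constant $\delta$. By Lemma 5(a), some $M=B_1+GQ$ has the RIP with constant $\delta+\eta(1+\delta)\le\delta+2\eta$. Also $M\Psi=A$, so (4) applies. ∎

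### B. Proof of Theorem 3

We use the construction of Section III. Since $1\le k\le cm\le c^2n$, taking $c$ small ensures that $p$ is large and that $8m\le r$. In particular,
$$L\le C\log(r/4m). \tag{6}$$

#### 1) Prerequisites

The first lemma will show that the kernel of a dual is too small to shorten typical sparse vectors by much.

**Lemma 6.** *Let $\mathcal N\subset\mathbb R^p$ be a subspace of dimension at most $2r$. Let $u$ be uniformly distributed over the vectors in $\{0,\pm1\}^p$ with exactly $q$ nonzero entries. Then $\mathbb E\operatorname{dist}_1(u,\mathcal N)\ge3q/4$, where $\operatorname{dist}_1$ denotes $\ell_1$-distance.*

*Proof.* Write $u$ as the restriction of a uniform sign vector $\zeta$ to an independent uniform set of size $q$. Then $\mathbb E[u\mid\zeta]=(q/p)\zeta$. By Jensen's inequality, it suffices to show that $\mathbb E\operatorname{dist}_1(\zeta,\mathcal N)\ge3p/4$.

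For $h\in\mathcal N$, let $\hat h$ be $h$ clipped entrywise to $[-1,1]$. Then
$$p-\|\zeta-h\|_1\le\langle\zeta,\hat h\rangle=\frac12\int_{-1}^1\langle\zeta,\operatorname{sgn}(h-a\mathbf 1)\rangle\,da,$$
where $\operatorname{sgn}0=1$. The vectors $h-a\mathbf 1$ lie in a space of dimension at most $d'=2r+1\le0.003p$. By the Sauer–Shelah lemma, they have at most $(ep/d')^{d'}$ sign patterns. The expected maximum of $\langle\zeta,\cdot\rangle$ over these patterns is at most $\sqrt{2pd'\log(ep/d')}\le p/4$. ∎

The second lemma is the source of the logarithm. It says that the linear parts of the bounded functions in a low-dimensional space are generated, up to a small error, by few vectors. The use of Bernstein's inequality to remove low-degree Hermite terms comes from Pisier's estimate of the $K$-convexity constant [13, Ch. 2].

**Lemma 7.** *Let $g$ be a standard Gaussian vector in $\mathbb R^q$, and let $\mathcal H$ be a space of real square-integrable functions of $g$ with $\dim\mathcal H\le2m$. For an integer $l\ge1$, set $\rho=2l/\sqrt{\log(r/4m)}$. There are $\theta_1,\dots,\theta_r\in\mathbb R^q$ of norm at most $1$ such that, for every $h\in\mathcal H$ with $|h|\le1$, the vector $\mathbb E[h(g)g]$ is within Euclidean distance $\rho$ of*
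$$\mathcal K=r^{1/l}\operatorname{conv}\{\pm\theta_1,\dots,\pm\theta_r\}.$$

*Proof.* Let $\Lambda=\sqrt{\log(r/4m)}$. By Bernstein's inequality, every polynomial $\chi$ of degree at most $l$ satisfies $|\chi'(0)|\le(l/\Lambda)\max_{[-\Lambda,\Lambda]}|\chi|$. By the Hahn–Banach theorem, there is a signed measure $\alpha$ on $[-\Lambda,\Lambda]$, of total variation at most $l/\Lambda=\rho/2$, with $\int\chi\,d\alpha=\chi'(0)$ for all such $\chi$. Define
$$\phi(x)=\int e^{ax-a^2/2}\,d\alpha(a),\qquad\psi(x)=\phi(x)-x .$$
The generating function of the Hermite polynomials shows that $\psi$ contains only Hermite terms of degree greater than $l$. With respect to the standard Gaussian measure,
$$\|\phi\|_{L_1}\le\rho/2,\qquad\|\psi\|_{L_2}\le\|\phi\|_{L_2}\le(\rho/2)e^{\Lambda^2/2}.$$
For a unit vector $\theta$, put $\psi_\theta=\psi(\langle\theta,g\rangle)$. The Hermite expansion gives
$$|\mathbb E\,\psi_\theta\psi_{\theta'}|\le|\langle\theta,\theta'\rangle|^{l+1}\|\psi\|_{L_2}^2. \tag{7}$$

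Call a unit vector $\theta$ *active* if $\mathbb E[h(g)\langle\theta,g\rangle]>\rho$ for some $h\in\mathcal H$ with $|h|\le1$. For this $h$, the bound on $\|\phi\|_{L_1}$ gives $|\mathbb E\,h\psi_\theta|>\rho/2$. So the orthogonal projection of $\psi_\theta$ onto $\mathcal H$ has norm greater than $\rho/2$.

Suppose there were $r$ active vectors with pairwise inner products at most $r^{-1/l}$ in modulus. By (7) and Geršgorin's theorem, the Gram matrix of the corresponding $\psi_\theta$ has norm at most $2\|\psi\|_{L_2}^2$. Summing the squared norms of their projections onto $\mathcal H$ gives the contradiction
$$r(\rho/2)^2<2m\cdot2\|\psi\|_{L_2}^2\le4m(\rho/2)^2e^{\Lambda^2}=r(\rho/2)^2 .$$
A maximal family of such vectors therefore has fewer than $r$ members. Pad it with zero vectors to obtain $\theta_1,\dots,\theta_r$. By maximality, $\max_{a\in\mathcal K}\langle a,\theta\rangle>1$ for every active $\theta$.

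Now suppose that $b=\mathbb E[h(g)g]$ has distance greater than $\rho$ from $\mathcal K$. Then some unit vector $\theta$ satisfies $\langle b,\theta\rangle>\rho+\max_{a\in\mathcal K}\langle a,\theta\rangle$. This $\theta$ is active, so $\langle b,\theta\rangle>1$. But $\|b\|_2\le1$ by Bessel's inequality, a contradiction. ∎

#### 2) Choice of the random matrices

For $s\ge1$, let $\mathcal Z_s$ be the set of $p\times r$ matrices in which every row is a sum of $s$ signed standard unit vectors. For each $Z\in\mathcal Z_s$, fix $U_Z\in\mathbb R^{(p-r)\times p}$ with orthonormal rows and $U_ZZ=0$. Put $j_s=\lceil2s\log p\rceil$. For an absolute constant $C_0$, the following hold simultaneously with positive probability.

- **(G1)** $G$ has rank $m$, $\|G\|\le3\sqrt{p/m}$, and $\|u\|_2\le\sqrt2\|Gu\|_2+C_0\sqrt{L/m}\,\|u\|_1$ for all $u$.
- **(G2)** All singular values of $\Gamma_1$ and $\Gamma_2$ lie in $[\sqrt p/2,\,2\sqrt p]$.
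- **(G3)** If $\Gamma_1^Tv+\Gamma_2^Tz=0$, then $\|(v,z)\|_2\le C_0\|(v,z)\|_1/\sqrt p$.
- **(G4)** For all $s\ge1$ and $Z\in\mathcal Z_s$, fewer than $j_s$ singular values of $U_Z\Gamma_2$ are at most $\sqrt p/100$.

The last inequality in (G1) and the statement (G3) each have probability at least $3/4$, by Lemma 5(b) with $B_1=0$ and $B_2=I$. The remaining claims in (G1) and (G2) fail with probability $O(e^{-cp})$.

For (G4), fix $Z$ and $j=j_s$. Suppose that $\|\Gamma_2\|\le2\sqrt p$ and that $U_Z\Gamma_2$ has $j$ singular values at most $\sqrt p/100$. Then $\|U_Z\Gamma_2V\|_F\le\sqrt{pj}/100$ for some $V\in\mathbb R^{r\times j}$ with orthonormal columns. The set of matrices with $j$ orthonormal columns has a $\sqrt j/100$-net in Frobenius norm with at most $201^{rj}$ elements. Some element $V_0$ of this net satisfies
$$\|U_Z\Gamma_2V_0\|_F\le3\sqrt{pj}/100 .$$
For fixed $V_0$, the matrix $U_Z\Gamma_2V_0$ has $N\ge pj/2$ independent standard Gaussian entries. The bound $\mathbb P(\chi_N^2\le aN)\le(ea)^{N/2}$, with $a=0.0018$, shows that this event has probability at most $e^{-5pj/4}$. The union over the net has probability at most $e^{-pj}\le p^{-2sp}$. Since $|\mathcal Z_s|\le(2r)^{sp}\le p^{sp}$, the probability that (G2) holds and (G4) fails is at most $\sum_{s\ge1}p^{-sp}$.

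Fix matrices satisfying (G1)–(G4), and set $t=5C_0\sqrt{k/p}$. With $c\le1/(25C_0^2)$, we have $t^2\le m/p\le1/8000$.

#### 3) Stability of the analysis program

The claims on $d$, on the rank of $A$, and on $\|A\|$ follow from (G1), (G2), and $\|J^{-1}\|=1$. Let $\Psi x=J(u,v,z)$. Applying (G3) to $(tv,z)$ and using $t\le1$ gives
$$\|(v,z)\|_2\le\frac{C_0\|(v,z)\|_1}{t\sqrt p}=\frac{\|(v,z)\|_1}{5\sqrt k}.$$
By (G1), $\|u\|_2\le\sqrt2\|Ax\|_2+\|u\|_1/(5\sqrt k)$. Therefore
$$\|\Psi x\|_2\le4\|(u,v,z)\|_2\le4\sqrt2\,\|Ax\|_2+\frac{4\|(u,v,z)\|_1}{5\sqrt k}\le6\|Ax\|_2+\frac{\|\Psi x\|_1}{\sqrt k}.$$
Since $A$ and $\Psi$ are real, Minkowski's inequality, applied to the real and imaginary parts, extends this bound to complex $x$.

#### 4) Certificates for the synthesis program

Fix a dual $D$, and let $\mathcal W$ consist of the real parts of the vectors in the range of $(AD)^H$. This is a real subspace of dimension at most $2m$.

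Let $f$ be real and let $\nu_j>0$ be weights. By convex duality and passage to real parts, there is $w\in\mathcal W$ with
$$|[w]_j|\le\nu_j\ \text{ for all }j,\qquad\langle w,f\rangle=\min\Big\{\sum_j\nu_j|[\tilde f]_j|:\ AD\tilde f=ADf\Big\}. \tag{8}$$

For $w\in\mathcal W$, write $Jw=(w_1,w_2,w_3)$. Since $AD\Psi=A$, the matrix $AD$ annihilates every $J(0,v,z)\in\mathcal F$. Thus $(w_2,w_3)$ is orthogonal to the kernel of $[t\Gamma_1^T\ \Gamma_2^T]$, and so
$$w_2=t\,\Gamma_1\xi,\qquad w_3=\Gamma_2\xi \tag{9}$$
for a unique $\xi\in\mathbb R^r$. By (G2),
$$\|w_2\|_2\le4t\|w_3\|_2\le16t\|w\|_2. \tag{10}$$
Let $P$ be the orthogonal projection of $\mathbb R^p$ onto $\{w_2:w\in\mathcal W\}$. Then $\operatorname{tr}P\le2m$.

#### 5) Proof of (ii)

Normalize the weights so that $\sum_j\nu_j^2=1$, and put $\bar\nu_i=(\nu_i^2+\nu_{p+i}^2+\nu_{2p+i}^2)^{1/2}$ for $i\le p$. Let $q\ge1$, and suppose that $J(u,0,0)=(2u,u,u)$ is a minimizer for every $q$-sparse $u\in\{0,\pm1\}^p$.

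The vector $w$ in (8) then equals $\nu_j$ times the sign of $J(u,0,0)$ on the support of $J(u,0,0)$. Together with (10), this gives
$$[u]_i[w_2]_i\ge\bar\nu_i\ \text{ whenever }[u]_i\ne0,\qquad\|w_2\|_2\le16t. \tag{11}$$

Let $\mathcal I=\{i:[P]_{i,i}\le4m\bar\nu_i^2\}$. Since $\operatorname{tr}P\le2m$, we have $\sum_{i\in\mathcal I}\bar\nu_i^2\ge1/2$. If $|\mathcal I|\le q$, taking $u$ with support $\mathcal I$ in (11) gives $1/2\le256t^2$, which is false.

We may therefore choose $S\subset\mathcal I$ with $|S|=q$. Averaging over signs, we find $u$ with support $S$ such that the vector $a$ with entries $[u]_i/\bar\nu_i$ satisfies $\|Pa\|_2^2\le4mq$. By (11),
$$q\le\langle w_2,a\rangle=\langle w_2,Pa\rangle\le32t\sqrt{mq}.$$
Hence $q\le1024t^2m$. The supposition thus fails for $q=\lfloor1024t^2m\rfloor+1$, which proves (ii).

#### 6) Proof of (i) without the logarithm

Let $1\le q\le p$, and let $u$ be random as in Lemma 6. Suppose that, for every value of $u$, the signal $x$ with $\Psi x=J(u,0,0)$ equals $Df^*$ for some solution $f^*$ of $(\mathrm P_D)$. We derive upper bounds on $q$.

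Let $\mathcal N$ consist of the real parts of the vectors in $\ker D$. It has dimension at most $2(n-d)=2r$. Since $\Psi x-f^*\in\ker D$, we have $\|f^*\|_1\ge\operatorname{dist}_1(\Psi x,\mathcal N)$. By (8) with unit weights, we can choose $w=w(u)\in\mathcal W$ with $\|w\|_\infty\le1$ and
$$\langle w_1,u\rangle=\langle w,J(u,0,0)\rangle\ge\operatorname{dist}_1\big((2u,u,u),\mathcal N\big).$$
Applying Lemma 6 to the projections of $\mathcal N$ onto the three blocks gives $\mathbb E\langle w_1,u\rangle\ge3q$.

For $[u]_i\ne0$, let $a_1,a_2,a_3\ge0$ be the numbers $1-[u]_i[w]_j$ for $j=i,\ p+i,\ 2p+i$. Then
$$4-[u]_i[w_2]_i=a_1+2a_2+a_3\le2(2a_1+a_2+a_3)=2\big(4-[u]_i[w_1]_i\big).$$
Summing over the support of $u$ and taking expectations yields
$$\mathbb E\langle w_2,u\rangle\ge2q. \tag{12}$$

By (10), $\|w_2\|_2\le16t\sqrt{3p}$, and $\mathbb E\|Pu\|_2^2=(q/p)\operatorname{tr}P\le2mq/p$. Since $\langle w_2,u\rangle=\langle w_2,Pu\rangle$, (12) implies $2q\le16t\sqrt{6mq}$, that is,
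$$q\le384t^2m. \tag{13}$$

#### 7) Gaining the logarithm

Keep the supposition of the previous step. Fix $l\ge1$, let $\rho$ be as in Lemma 7, and set $s=\lceil r^{2/l}\log r\rceil$.

Condition on the support $S$ of $u$, and realize the signs of $u$ as the signs of a standard Gaussian vector $g\in\mathbb R^S$. Then $w$ and the vector $\xi$ in (9) are functions of $g$. With expectations taken over $g$, define
$$Y=\mathbb E[\xi g^T],\qquad X=\mathbb E[w_2g^T]=t\,\Gamma_1Y .$$
The columns of $X$ lie in the range of $P$.

We first show that $Y$ is close to a matrix of low rank. The entries of $w_3/4$ are functions of $g$ bounded by $1$. They span a space of dimension at most $2m$, because $w$ takes values in $\mathcal W$. By Lemma 7, every row of $\mathbb E[w_3g^T]/4=\Gamma_2Y/4$ is within distance $\rho$ of $\mathcal K$.

By Maurey's sampling argument, every point of $\mathcal K$ is within distance $r^{1/l}/\sqrt s\le\rho$ of an average of $s$ of the points $\pm r^{1/l}\theta_i$. If $\Theta$ is the matrix with rows $\theta_i^T$, there is therefore a $Z\in\mathcal Z_s$ with
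$$\Gamma_2Y=\frac{4r^{1/l}}{s}Z\Theta+\Delta,\qquad\|\Delta\|_F\le8\rho\sqrt p .$$
Multiplying by $U_Z$ gives $\|U_Z\Gamma_2Y\|_F\le8\rho\sqrt p$.

Let $Y_0$ be obtained by projecting the columns of $Y$ onto the span of the right singular vectors of $U_Z\Gamma_2$ with singular value at most $\sqrt p/100$. Let $Y_1=Y-Y_0$. By (G4),
$$\operatorname{rank}Y_0<j_s,\qquad\|Y_1\|_F\le800\rho. \tag{14}$$

Next, let $X_S$ and $P_S$ consist of the rows of $X$ and $P$ indexed by $S$. Since $w$ depends only on the signs of $g$,
$$\operatorname{tr}X_S=\sqrt{2/\pi}\ \mathbb E[\langle w_2,u\rangle\mid S].$$
Bessel's inequality and $\|w_2\|_\infty\le4$ give $\|X_S\|_F\le4\sqrt q$.

Let $\Pi$ be the orthogonal projection onto $\ker Y_0$. Then $I-\Pi$ has rank less than $j_s$, and $X_S\Pi=tP_S\Gamma_1Y_1\Pi$. By the Cauchy–Schwarz inequality, (G2), and (14),
$$\operatorname{tr}X_S=\operatorname{tr}\big(X_S(I-\Pi)\big)+\operatorname{tr}(X_S\Pi)\le4\sqrt{qj_s}+1600\,t\rho\sqrt p\,\|P_S\|_F .$$
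We now average over $S$. Using (12) and $\mathbb E\|P_S\|_F^2\le2mq/p$, we obtain
$$2\sqrt{2/\pi}\;q\le4\sqrt{qj_s}+1600\,t\rho\sqrt{2mq}.$$
By (6) and the definitions of $t$, $\rho$, and $s$, it follows that
$$q\le C\big(t^2\rho^2m+j_s\big)\le C\Big(\frac{l^2km}{nL}+n^{2/l}\log^2n\Big). \tag{15}$$

Finally, let $q_0$ be the minimum of the right-hand side of (13) and the right-hand sides of (15) over all $l$. Since $q_0\le384t^2m<m<p$, the integer $q=\lfloor q_0\rfloor+1$ is at most $p$. For this $q$, the supposition of Step 6 is false. Hence some signal with $3q$ nonzero coefficients is not returned by any solution of $(\mathrm P_D)$, and $3q$ is at most (3). This proves (i). ∎
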